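# Counting stable symmetric unimodal relay oscillations: at most eleven at order three, and no bound at higher orders

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider ideal relay feedback around a stable plant that has relative degree one, a positive DC gain, and an inverse response. We count the limit cycles that are symmetric, unimodal and exponentially stable, and that switch transversally. A second order plant of this class is known to have exactly one. We prove that: (i) a third order plant has at most eleven, and some plants have exactly eleven, and (ii) at every order from four upwards, there is no bound. In these examples the root locus meets the imaginary axis at a single gain, so the number of root locus crossings does not limit the number of stable oscillations. The third order bound disappears if unstable cycles are counted, or if the inverse response is not required.

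**Index terms**—Relay feedback, limit cycle, multistability, relay auto-tuning, root locus.

## I. Introduction

Relay auto-tuning [1] closes a loop around an unknown plant with an on-off switch, and estimates a point of the plant's frequency response from the resulting oscillation. If the loop has several stable oscillations, then the estimate depends on the initial state. We ask how many there can be.

We ask this for the plants that Rabi [2] calls *bounded and restless under relay feedback* (BRL-URF). These are the stable rational plants with relative degree one, positive DC gain, and an odd number of positive real zeros. Their step responses start in the wrong direction.

### A. Previous results on relay oscillations

Tsypkin [3] and Åström [4] give an equation for the half period of a symmetric, unimodal oscillation, meaning one with two switches per period. Åström also gives the Jacobian that decides its stability. A root of the equation yields an oscillation only if the output does not return to zero earlier. Gurevich and Tikhomirov [5] use the same two conditions to find coexisting periodic solutions of thermostat problems.

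Holmberg [6] studied second order loops. Rabi [7] proved that a second order BRL-URF plant has one limit cycle, which is symmetric, unimodal and globally attracting.

For higher orders, [2] states a conditional uniqueness theorem, which assumes that an iterate of the Poincaré map is Schur stable throughout a bounded set. From a Hopf bifurcation analysis of a smoothed relay, it also suggests that the number of limit cycles is tied to the number of crossings of the imaginary axis by the root locus. Its simulations show two or three coexisting limit cycles, for plants outside the BRL-URF class.

Johansson and Rantzer [8] analyze a class of third order plants with real poles. Other third order loops have asymmetric and sliding orbits [9], or two limit cycles near a bifurcation from infinity [10]. Many coexisting attractors are known for relays with delay [11], and near grazing-sliding bifurcations [12]. For planar piecewise linear systems with one switching line, Xu and Yu [13] give the sharp bound of three crossing limit cycles. We know of no earlier sharp count for the BRL-URF class beyond order two.

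### B. Our results

By a *cycle* we mean a symmetric, unimodal periodic orbit that switches transversally. *Stable* means exponentially stable. Section II has the precise definitions.

**Theorem 1.** *A BRL-URF plant of order three has at most eleven stable cycles.*

**Theorem 2.**

*(a) There is a BRL-URF plant of order three with eleven stable cycles.*

*(b) For every $n\ge4$ and every $N$, there is a BRL-URF plant of order $n$ with at least $N$ stable cycles.*

*The root locus of each of these plants meets the imaginary axis at exactly one gain, in one conjugate pair of points.*

Thus the largest possible number of stable cycles is $1,\ 11,\ \infty,\ \infty,\dots$ at orders $2,3,4,5,\dots$. In particular, the uniqueness in [7] fails from order three onwards, even with a single root locus crossing. Theorem 1 needs both the stability of the cycles and the inverse response:

**Theorem 3.** *For every $N$, there is:*

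*(a) a BRL-URF plant of order three with at least $N$ unstable cycles, and*

*(b) a stable third order plant with relative degree one, positive DC gain and no initial inverse response, which has at least $N$ stable cycles.*

Theorem 1 says nothing about orbits that are asymmetric, that slide, or that switch more than twice per period.

Section III proves Theorems 2 and 3. In the examples, a lightly damped ringing rides on a slow hump, and the $j$th cycle switches after about $j$ periods of the ringing. Sections IV and V prove Theorem 1, by showing that twelve stable cycles would force a plant close to this regime, where there is no room for them.

## II. Preliminaries

### A. Plants and cycles

Let $(A,B,C)$ be the observer canonical realization of a strictly proper plant $G$ of order $n$. The loop is
$$\dot X=AX-B\,\mathrm{sign}(y),\qquad y=CX .$$
Put $\varepsilon=G(0)$ and $\beta=-CB$. The plant is BRL-URF exactly when $A$ is Hurwitz, $\varepsilon>0$ and $\beta>0$.

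**Definition 1.** A *cycle* of half period $T$ is a solution of $\dot X=AX-B$ on $[0,T]$ such that

- $X(T)=-X(0)$,
- $y(0)=y(T)=0$, and $y>0$ on $(0,T)$,
- the slopes $v=y'(0)$ and $m=-y'(T)$ are positive.

Its *multipliers* are the $n-1$ eigenvalues of the linearized half period Poincaré map on the plane $CX=0$. This map sends a point to the negative of the next switching point. The cycle is *stable* if all its multipliers lie in the open unit disc.

For a stable plant, a cycle is determined by its half period. By the implicit function theorem, stable cycles persist under small changes of the plant.

### B. The half period equation and the multipliers

Suppose that the poles are simple, and write $G(s)=\sum_k r_k\lambda_k/(s+\lambda_k)$. Put $E_k=e^{-\lambda_kT}$. The solution with $X(T)=-X(0)$ has
$$y(t)=-\varepsilon+\sum_k\frac{2r_ke^{-\lambda_kt}}{1+E_k},\qquad y(0)=-y(T)=H(T):=\sum_k r_k\tanh\frac{\lambda_kT}{2}. \tag{1}$$
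So half periods are zeros of $H$. Also $v-m=2\beta$.

Åström's Jacobian [4] is $J=-\big(I-fC/(Cf)\big)e^{AT}$, with $f=AX(T)-B$. Its eigenvalues are $0$ and the multipliers. The matrix determinant lemma gives $\det(\zeta I-J)=\zeta\chi(\zeta)$, where
$$\chi(\zeta)=\frac1m\prod_k(\zeta+E_k)\sum_k\frac{2r_k\lambda_kE_k}{(1+E_k)(\zeta+E_k)} .$$
In particular,
$$\chi(1)=\frac{H'(T)}m\prod_k(1+E_k),\qquad \chi(0)=-\frac vm\prod_kE_k. \tag{2}$$
Hence every stable cycle has $H'(T)>0$.

### C. Plants with one resonance

We shall work with plants of the form
$$G(s)=\sum_{k=1}^{n-2}\frac{r_ka_k}{s+a_k}-\frac{(\sigma c+b)s+c(1+\sigma^2)}{(s+\sigma)^2+1}, \tag{3}$$
where $n\ge3$, $\sigma>0$, and $0<a_1<\dots<a_{n-2}$. Here
$$\varepsilon=\sum r_k-c,\qquad \beta=\sigma c+b-\sum r_ka_k .$$
Define
$$\theta(t)=\sum_k r_k\tanh\frac{a_kt}2,\qquad \tau(t)=\tanh\frac{\sigma t}2,\qquad q=\frac\theta\tau .$$
Then (1) becomes
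$$y(t)=-\varepsilon+\sum_kr_k\Big(1+\tanh\frac{a_kT}2\Big)e^{-a_kt}-\rho e^{-\sigma t}\cos(t+\delta),\qquad \rho e^{i\delta}=\frac{2(c+ib)}{1+e^{(i-\sigma)T}}, \tag{4}$$
and
$$F(t):=(\cosh\sigma t+\cos t)H(t)=(q(t)-c)\sinh\sigma t-\theta(t)(1-\cos t)-b\sin t. \tag{5}$$

**Lemma 1.** *In (3), let every $r_k>0$ and every $a_k\ne\sigma$. A cycle is stable if $H'(T)>0$, and has a multiplier greater than one if $H'(T)<0$. When $n=3$, a stable cycle satisfies $m>e^{-2\sigma T}v$.*

*Proof.* The real modes give $1>E_1>\dots>E_{n-2}>0$. For these modes, $\chi(-E_k)$ has the sign $(-1)^{n-2-k}$. Also $\chi(0)<0$. So $n-2$ multipliers lie in $(-E_1,0)$, and the last one is positive. It is below one if $\chi(1)>0$, and above one if $\chi(1)<0$.

For a stable cycle with $n=3$, the product of the multipliers has modulus below $E_1$. By (2), this modulus equals $(v/m)E_1e^{-2\sigma T}$. ∎

**Lemma 2.** *In (3), let every $r_k>0$, and let $\varepsilon,\beta>0$. Then the root locus meets the imaginary axis at exactly one gain, in one conjugate pair of points.*

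*Proof.* The function $\operatorname{Im}G(i\omega)/\omega$ is rational in $W=\omega^2$. Its denominator has degree $n$, and it behaves like $\beta/W$ at infinity. So it has at most $n-1$ zeros.

It equals $-\sum r_ka_k/(W+a_k^2)$ plus a term that is bounded for real $W$. So it has a zero between each two consecutive poles $-a_k^2$, and one to the left of them all. This leaves at most one positive zero. The locus avoids the origin because $\varepsilon>0$. It does cross the axis, because at large gain the coefficient of $s^{n-1}$ in the closed loop polynomial is negative. ∎

## III. Plants with many cycles

Fix numbers $r_k>0$ and distinct positive numbers $\alpha_k\ne1$ with $\sum r_k\alpha_k=1$. Put
$$I_1=\sum r_k\alpha_k^2,\qquad I_2=\sum r_k\alpha_k^3,$$
and assume that $I_1<1$. Fix real numbers $\nu$ and $\kappa\neq0$. In (3), take
$$a_k=\alpha_k\sigma,\qquad c=1+\frac{\pi^2\nu}{3}\sigma^2,\qquad b=\frac{2\pi^2\kappa}{\sqrt3}\sigma^2 .$$
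The Cauchy–Schwarz inequality gives $\sum r_k\ge1/I_1>1$. So for small $\sigma$ we have $\varepsilon>0$, and $\beta=b+O(\sigma^3)$ has the sign of $\kappa$.

**Lemma 3.** *Let $j$ be a positive integer, and let $\xi>0$ be a simple root of*
$$\xi^2-\frac{2\kappa}{j}\xi=(1-I_2)j^2-\nu. \tag{6}$$
*If $j\ge2$, assume that $\xi^2<12(1-I_1)(j-1)$. Then for all small $\sigma$ there is a cycle of half period $2\pi j+O(\sigma)$. It is stable if $\xi>\kappa/j$, and unstable if $\xi<\kappa/j$.*

*Proof.* **Step 1: The half period.** Put $T=2\pi j-\psi$, with $\psi=2\pi\sigma\xi/\sqrt3$. We have $q(T)=1+(1-I_2)\sigma^2T^2/12+O(\sigma^4)$. So (5) gives
$$\frac{3F(T)}{\pi^2\sigma^2\sinh\sigma T}=(1-I_2)j^2-\nu-\xi^2+\frac{2\kappa}j\xi+O(\sigma).$$
The left side is analytic in $(\xi,\sigma)$, so the simple root persists. Since $T$ decreases as $\xi$ increases, $H'(T)$ has the sign of $\xi-\kappa/j$.

**Step 2: The output stays positive.** From (4), $\rho=1+O(\sigma)$ and $\delta=\psi/2+O(\sigma^2)$. Write
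$$Y(t):=e^{\sigma t}y(t)/\rho=Q(t)-\cos(t+\delta).$$
On $[0,T]$,
$$Q''=\sigma^2\Big(\sum r_k(1-\alpha_k)^2-\varepsilon\Big)+O(\sigma^3)=-(1-I_1)\sigma^2+O(\sigma^3).$$
Since $Y$ vanishes at both ends, $Q(0)$ and $Q(T)$ both equal $1-\psi^2/8+O(\sigma^3)$. Therefore
$$Q(t)=1-\frac{\psi^2}8+\frac{1-I_1}{2}\sigma^2\,t(T-t)+O(\sigma^3),\qquad Q'=O(\sigma^2).$$

On $[0,1]$ the function $Y$ is convex, and $Y'(0)=\psi/2+O(\sigma^2)>0$. So $Y>0$ on $(0,1]$. In the same way $Y'(T)<0$, and $Y>0$ on $[T-1,T)$.

Elsewhere, $1-\cos(t+\delta)$ exceeds $|Q-1|$ unless $t=2\pi l+O(\sigma)$ with $1\le l\le j-1$. At such times,
$$Y\ge Q-1=\frac{\pi^2\sigma^2}{6}\Big(12(1-I_1)\,l(j-l)-\xi^2+O(\sigma)\Big)>0 .$$
So we have a cycle, and Lemma 1 decides its stability. ∎

**Proof of Theorem 2.** (a) Take one real mode, with $\alpha_1=10^{-4}$ and $r_1=10^4$. Then $I_1=10^{-4}$ and $I_2=10^{-8}$. Take $\kappa=6$ and $\nu=12.99$.

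Since $j^2+36/j^2\ge13$ for positive integers $j$, equation (6) has the simple root
$$\xi_j=\frac6j+\sqrt{(1-I_2)j^2+\frac{36}{j^2}-12.99}\ >\ \frac6j$$
for $j=1,\dots,11$. We have
$$\xi_2\le3.1,\qquad \xi_j<j\ \ \text{for}\ 3\le j\le10,\qquad \xi_{11}<10.953 .$$
In each case $\xi_j^2<12(1-I_1)(j-1)$. The closest case is $j=11$, where $\xi_{11}^2<119.97<119.988$. So Lemma 3 gives eleven stable cycles for all small $\sigma$.

(b) Choose $n-2\ge2$ modes, with some $\alpha_k$ on each side of $1$, and choose the $r_k>0$ so that $\sum r_k\alpha_k=I_2=1$. For $n=4$, one can take $\alpha=(1/2,\,2)$ and $r=(8/5,\,1/10)$. The Cauchy–Schwarz inequality gives $I_1<1$.

Take $\nu=0$ and $\kappa=\sqrt{1-I_1}$. For every $j$, the root $\xi=2\kappa/j$ meets the conditions of Lemma 3 for a stable cycle. So for small $\sigma$ there are stable cycles for $j=1,\dots,N$.

In both parts $\kappa>0$. So the plants are BRL-URF, and Lemma 2 applies. ∎

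**Proof of Theorem 3.** Take one real mode, with $\alpha_1=1/2$ and $r_1=2$.

For (a), take $\nu=N^2$ and $\kappa$ large and positive. For each $j\le N$, the smaller root of (6) is positive, and tends to zero as $\kappa\to\infty$. It gives an unstable cycle.

For (b), take $\nu=0$ and $\kappa$ large and negative, so that $\beta<0$. For each $j\le N$, the positive root of (6) tends to zero as $\kappa\to-\infty$. It gives a stable cycle. ∎

## IV. Twelve stable cycles would force light damping

In this section and the next, we suppose that a third order BRL-URF plant has twelve stable cycles, and we derive a contradiction. Their half periods are $T_1<\dots<T_{12}$, and we write $T=T_{12}$. Decimal constants are rounded in the safe direction.

### A. Reduction to a plant with one resonance

After a small perturbation, the poles are simple and the residues are nonzero. Since $H'(T_k)>0$, the function $H$ has another zero between any two consecutive $T_k$.

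If all three poles were real, then $H(t)\prod_k\cosh(\lambda_kt/2)$ would be a nonzero combination of at most eight real exponentials. It would have at most seven zeros. So there is a complex pair. After scaling time, $G$ has the form (3), with one real mode $(r,a)$ and $r\ne0$.

The next lemma uses the classical Rolle argument for exponential sums [14].

**Lemma 4.** *We have $T_3>2\pi$, $\;T>20\pi$, and $T-T_3>13.5\pi$.*

*Proof.* The odd function $\cosh(at/2)F(t)$ equals
$$r\sinh(at/2)\cos t-b\cosh(at/2)\sin t$$
plus a combination of $\sinh((\sigma\pm a/2)t)$. Apply the four operators $d/dt\pm(\sigma\pm a/2)$. The result is a nonzero function
$$g(t)=c_1\sinh(at/2)\cos t+c_2\cosh(at/2)\sin t .$$
By Rolle's theorem, if $F$ has $N$ zeros in a closed interval, then $g$ has at least $N-4$ zeros inside it.

The ratio $\tan t/\tanh(at/2)$ is strictly monotone between consecutive positive multiples of $\pi/2$, and on $(0,\pi/2)$. So $g$ has at most one zero in each interval $(l\pi,(l+1)\pi]$ with $l\ge0$, and these zeros all lie in the same half of their intervals.

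On $[T_3,T]$ the function $F$ has at least 19 zeros. So $g$ has at least 15, and they span at least $13.5\pi$. On $[-T_k,T_k]$ the function $F$ has at least $4k-1$ zeros. So $g$ has at least $2k-3$ positive zeros below $T_k$, and hence $T_k>(2k-4)\pi$. ∎

Put $\mu=\sigma-a$. For a cycle of half period $R>2\pi$, equation (4) reads
$$e^{\sigma t}y(t)=P(t)-\rho\cos(t+\delta),\qquad P(t)=r\big(1+\tanh(aR/2)\big)e^{\mu t}-\varepsilon e^{\sigma t}.$$
From $y(0)=0<y(\pi)$ we get $P(0)+P(\pi)>0$, so $r>0$. From $y(0)=0<y(2\pi)$ we get $P(2\pi)>P(0)$, so $\mu>0$.

We scale the gain so that $r=1$. Then
$$\theta(t)=\tanh(at/2),\qquad \varepsilon=1-c,\qquad \beta=\sigma c+b-a .$$
The function $q$ increases from $a/\sigma$ to $1$. Also $\rho>0$, since $c=b=0$ would make $\beta$ negative.

A *trough* is a time in $(0,R)$ at which $\cos(t+\delta)=1$. There is a trough $t_1\in(0,2\pi]$, and a trough $t_2\in[R-2\pi,R)$. At a trough $P>\rho$, whereas $P(0)\le\rho$ and $P(R)\le\rho$.

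### B. Two long cycles bound the damping

Define
$$M(z)=\frac{\sinh z-z}{\cosh z-1}=\frac{d}{dz}\Big(z\coth\frac z2\Big)=\sum_{l\ge1}\frac{2z}{\pi^2l^2}\Big(1+\frac{z^2}{4\pi^2l^2}\Big)^{-2}.$$
The series shows that $M(z)/z$ decreases, so $M$ is subadditive. It also gives
$$\frac z3-\frac{z^3}{90}\le M(z)\le\frac z3. \tag{7}$$
The inequality $z\sinh z\ge2(\cosh z-1)$ shows that $M$ increases, and that $M(z)\le\tanh(z/2)$.

**Lemma 5.** *If a cycle has half period $S$ with $2\pi<S<T-2\pi$, then*
$$\int_S^{T-2\pi}M(\sigma t)\,dt<4\pi .$$

*Proof.* Let
$$\Lambda(t)=\frac{e^{\mu t}-1}{e^{\sigma t}-1}=e^{-at/2}\,\frac{\sinh(\mu t/2)}{\sinh(\sigma t/2)} .$$
The last ratio is decreasing, and $1-q=(1+\theta)\Lambda$. Also $(\log(1+\theta))'\le a/2$.

For the longer cycle, $P(t_2)>P(0)$ gives
$$\varepsilon<(1+\theta(T))\Lambda(t_2)\le e^{\pi a}\big(1-q(T-2\pi)\big).$$
For the shorter cycle, $P(t_1)>P(S)$ gives
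$$\varepsilon>(1+\theta(S))e^{-at_1}\Lambda(S-t_1)\ge e^{-\pi a}\big(1-q(S)\big).$$
So $\log(1-q)$ falls by less than $2\pi a$ over $[S,T-2\pi]$. On the other hand,
$$-\big(\log(1-q)\big)'=\frac a2\theta(t)+\frac12\int_\mu^\sigma M(st)\,ds\ \ge\ \frac a2M(\sigma t),$$
because $M(\sigma t)-M(st)\le M(at)\le\theta(t)$ for $\mu\le s\le\sigma$. ∎

Put $x=\sigma T$, and apply Lemma 5 with $S=T_3$. Suppose that $x\ge1.8$. Then Lemma 4 gives $\sigma(T-u)\ge1.8(1-u/20\pi)$ for $2\pi\le u\le13.5\pi$. So the mean of $M$ over $[0.585,\,1.62]$ is below $4/11.5<0.348$. By (7), this mean exceeds $0.349$. Hence
$$x<1.8,\qquad \pi\sigma<x/20<0.09. \tag{8}$$

### C. Each long cycle switches near a trough of the ringing

Take a cycle of half period $R\in(2\pi,T]$. Write $z=\sigma R$, and evaluate $\theta,\tau,q$ at $R$. Choose $\delta,\eta\in(-\pi,\pi]$ with $R\equiv-\delta-\eta\pmod{2\pi}$. Equation (4) and the conditions $y(0)=y(R)=0$ give
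$$\rho\cos\delta=c+\theta,\qquad \rho e^{-z}\cos\eta=c-\theta,\qquad \rho\sin\delta-\rho e^{-z}\sin\eta=2b. \tag{9}$$

Let $\ell_s(t)=(1-e^{-st})/(1-e^{-sR})$. The function $e^{-\sigma t}P(t)$ is affine in $\ell_a(t)$, with end values $c+\theta$ and $c-\theta$. The function $e^{-\sigma t}$ is affine in $\ell_\sigma(t)$. So at a trough, the inequality $P>\rho$ becomes
$$(1-\ell_a)(1-\cos\delta)+\ell_ae^{-z}(1-\cos\eta)<(1-e^{-z})(\ell_\sigma-\ell_a). \tag{10}$$

We can write
$$1-\ell_s=e^{-st/2}\frac{\sinh(s(R-t)/2)}{\sinh(sR/2)},\qquad \ell_s=e^{s(R-t)/2}\frac{\sinh(st/2)}{\sinh(sR/2)} .$$
Differentiating, and using $0\le M(su)\le sR/3$ for $0\le u\le R$, gives
$$0\le-\partial_s\log(1-\ell_s)\le\frac t2\Big(1+\frac{sR}3\Big),\qquad \partial_s\log\ell_s\le\frac{R-t}2. \tag{11}$$

**Lemma 6.** *For every cycle of half period $R\in(2\pi,T]$,*
$$1-\cos\delta<\pi\mu(1-e^{-z})(1+z/3)\le\pi\sigma z,\qquad 1-\cos\eta<(e^z-1)(e^{\pi\mu}-1).$$
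*Consequently $|\delta|+|\eta|<\pi/2$.*

*Proof.* At $t_1$, drop the second term of (10) and divide by $1-\ell_a$. At $t_2$, drop the first term and divide by $\ell_a$. In each case, integrate (11) over $a\le s\le\sigma$. With (8), the bounds give $|\delta|<0.5$ and $|\eta|<1.02$. ∎

Call $(2\pi l-\pi/2,\ 2\pi l+\pi/2)$ the $l$th *window*. By Lemma 6, every half period in $(2\pi,T]$ lies in a window.

### D. Each window holds at most one stable cycle

Put $U=q(T)-c$. For the cycle of half period $T$, equation (9) gives
$$(e^x-1)U=(c+\theta)\Big(1-\frac{\cos\eta}{\cos\delta}\Big)\le(c+\theta)(1-\cos\eta).$$
Use Lemma 6, together with $c+\theta=q+\theta-U$ and $q+\theta=2\theta/(1-e^{-x})$. This gives
$$U<\frac{2\pi\mu\,\theta(T)}{1-e^{-x}}. \tag{12}$$

**Lemma 7.** *The half periods $T_2,\dots,T_{12}$ lie in different windows, each of index at least two.*

*Proof.* Write $F=\theta\cos t-b\sin t-h$, where
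$$h=c\sinh\sigma t-\theta\cosh\sigma t=\theta+(c-q)\sinh\sigma t .$$

**Step 1: $h$ is positive.** For $0<t\le T$ we have $c-q(t)\ge-U$ and $\theta(T)\le\theta(t)T/t$. So (8) and (12) give
$$h(t)\ge\theta(t)\Big(1-0.389\,\frac{\sinh\sigma t}{\sigma t}\Big).$$
Hence $h\ge0.55\,\theta$ on $(0,10\pi]$, and $h\ge0.36\,\theta$ on $(0,T]$.

**Step 2: Consecutive half periods differ by more than $\pi$.** We compute
$$F''+F=\theta''(\cosh\sigma t+\cos t)+2\theta'(\sigma\sinh\sigma t-\sin t)-(1+\sigma^2)h .$$
Here $\theta''\le0$, $\;0<\theta'\le\theta/t$, and $\sigma\sinh\sigma t\le0.002\,t$. Also $-\sin t\le0.22\,t$ for all $t>0$, and $-\sin t\le0.04\,t$ for $t\ge10\pi$. So $F''+F<0$ on $(0,T]$.

By Sturm comparison, if $F<0$ between two consecutive zeros in $[0,T]$, then these zeros are more than $\pi$ apart. Each $T_k$ is the right end of such an interval. With $T_0=0$, this gives $T_k-T_{k-1}>\pi$. Hence $T_2>2\pi$, and $T_2,\dots,T_{12}$ lie in different windows.

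**Step 3: $T_2$ is not in the first window.** Suppose that $2\pi<T_2<5\pi/2$. Then $\pi<T_1<3\pi/2$, and $F(T_1)=0$ gives
$$b>h(T_1)\ge0.55\,\theta(\pi)>a/2\ge\theta' .$$
At $t=T_2$ we have $\sigma t<0.225$, so
$$h'=\sigma h\coth\sigma t+\frac{\sigma\theta}{\sinh\sigma t}-\theta'\cosh\sigma t\ \ge\ \frac\theta t\Big(0.55+\frac{\sigma t}{\sinh\sigma t}-\cosh\sigma t\Big)>0 .$$
Therefore $F'(T_2)=(\theta'-b)\cos T_2-\theta\sin T_2-h'<0$. This contradicts $H'(T_2)>0$. ∎

## V. There is no room for a twelfth stable cycle

### A. Notation and sharper constants

We now compare the cycles of half periods $S=T_2$ and $T=T_{12}$. Let $l\ge2$ be the index of the window of $S$. The window of $T$ has index at least $l+10$. So $S>3.5\pi$, $\;T>23.5\pi$, and $T-S>19\pi$.

Apply Lemma 5 again. If $x\ge4/3$, then the mean of $M$ over $[12/47,\,172/141]$ is below $4/17<0.236$. By (7), this mean exceeds $0.239$. Hence
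$$x<4/3,\qquad \pi\sigma<x/23.5<0.057,\qquad \tau(T)\ge0.437\,x. \tag{13}$$
Lemma 6 now gives $|\delta|<0.3x$ and $|\eta|<0.44x$ for both cycles.

Define
$$p=\frac T{2\pi},\qquad k=\frac S{2\pi},\qquad \Delta=p-k,\qquad \tilde k=\frac{p\,\theta(S)}{\theta(T)},\qquad \Omega=\frac{\pi\mu\,\theta(T)}{3p},\qquad V=c-q(S).$$
Then
$$|k-l|\le0.12x,\qquad \Delta\ge10-0.24x,\qquad k\le\tilde k\le\min(p,\ 1.15k). \tag{14}$$
The bounds on $\tilde k$ follow from the monotonicity and concavity of $\theta$, and from $u\coth u\le1+u^2/3$.

For either cycle, put $w=(\rho\sin\delta+\rho e^{-z}\sin\eta)/2$. By (9),
$$\rho^2=(c+\theta)^2+(w+b)^2,\qquad \rho^2e^{-2z}=(c-\theta)^2+(w-b)^2 .$$
Subtracting these equations, and then eliminating $\rho$, gives
$$\rho^2(1-e^{-2z})=4(c\theta+bw),\qquad (w-b\coth z)^2=(q-c)(c-\theta\tau)+\frac{b^2}{\sinh^2z}. \tag{15}$$
From (4), $v=w+\mu\theta+\beta$ and $m=w+\mu\theta-\beta$. So the last assertion of Lemma 1 says that
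$$w+\mu\theta>\beta\coth z. \tag{16}$$

### B. The function $q$ rises substantially between the two cycles

Let $\phi(z)=z/\sinh z$. Comparing power series shows that $\sinh^2z\le z^2\cosh z$ on $(0,4/3]$. So $(1-\phi(z))/z$ increases there. For $t\le T$, this and (7) give
$$q'(t)=q\,\frac{\phi(at)-\phi(\sigma t)}t\ \ge\ q\,\frac{\mu(1-\phi(\sigma t))}{\sigma t}=\mu\theta\,\frac{M(\sigma t)}{\sigma t}\ \ge\ \frac{\mu\theta}3\Big(1-\frac{x^2}{30}\Big).$$
Integrate over $[S,T]$, and use the trapezoid bound for the concave function $\theta$. This gives
$$U+V\ge D\,(p+\tilde k)\,\Omega,\qquad\text{where}\quad D:=\Big(1-\frac{x^2}{30}\Big)\Delta\ \ge\ 10-0.69x. \tag{17}$$

### C. The shorter cycle bounds $V$

**Lemma 8.**

*(a) If $b\ge0$ and $V>0$, then $b^2\ge2V\theta(S)\sinh\sigma S$ and $V\le4\pi\mu\theta(S)$.*

*(b) If $b<0$, then $|b|\le\mu\theta(S)\sinh(\sigma S)/2.7$ and $V\le\mu\theta(S)/2.7$.*

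*Proof.* In this proof $R=S$.

(a) By (15), $V(c-\theta\tau)\le b^2/\sinh^2z$. Since $c>q$, we have $c-\theta\tau\ge2\theta/\sinh z$. This proves the first claim.

Next, $\sigma c>\sigma q>a$ implies $\beta>b$. So (16) gives
$$\frac b{\sinh z}\le e^{-z}(w+b+\mu\theta)=e^{-z}\big((c+\theta)\tan\delta+\mu\theta\big).$$
Put $g=1-e^{-z}$. From $c>q$ we get
$$\frac{\theta}{c+\theta}\le\frac g2,\qquad c-\theta\tau\ge(1-\tau)(c+\theta)\ge e^{-z}(c+\theta).$$
Lemma 6 gives $\tan^2\delta\le2\pi\mu g(1+z/3)/(1-\pi\sigma z)^2$. Combining these estimates,
$$V\le2\pi\mu g\,e^{-z}(c+\theta)\left[\frac{\sqrt{1+z/3}}{1-\pi\sigma z}+\sqrt{\frac{\mu g}{8\pi}}\right]^2 .$$
By (13), and because $\mu g\le z^2/S$, the bracket is at most $e^{0.23z}+0.061z\le e^{0.3z}$. Also $g(c+\theta)=gV+2\theta$. Therefore
$$V\big(e^{0.4z}-2\pi\mu g\big)\le4\pi\mu\theta .$$
The factor multiplying $V$ is at least one, because $2\pi\mu g\le0.114z$.

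(b) Since $\beta>0$, we have $|b|<\sigma V+\sigma q-a$. Now
$$\log\frac{\sigma q}a=\int_a^\sigma\frac{1-\phi(sS)}s\,ds\le\frac{\mu\sigma S^2}6 .$$
Hence $\sigma q-a\le\mu qz^2/6\le\mu\theta\sinh z/3$, where we used $\tau\sinh z=\cosh z-1\ge z^2/2$.

By (5), $F(S)=0$ implies $V\sinh z\le|b|$. So $\sigma V\le|b|/S\le|b|/10$. Thus $0.9|b|\le\mu\theta\sinh z/3$, and both claims follow. ∎

In every case, $V\le4\pi\mu\theta(S)=12\tilde k\Omega$. With (17) and $\tilde k\le p$, this gives
$$U\ge(D-2-0.69x)\,p\,\Omega\ \ge\ (8-1.38x)\,p\,\Omega\ >\ 6p\,\Omega=2\pi\mu\theta(T). \tag{18}$$

### D. The longer cycle bounds $U$

From now on $R=T$. Put $K=bw/\theta$, and define $\gamma>0$ by $\rho=\gamma q(1+\tau)$. The first identity in (15) becomes
$$U-K=q(1-\gamma^2).$$

**Lemma 9.** *We have $\gamma<1$, and*
$$(1+0.3x)\,U+(1-0.3x)\,K<12(p-1)\,\Omega .$$

*Proof.* By (9),
$$\rho(1-\cos\delta)=U-q(1-\gamma)(1+\tau),\qquad \rho e^{-x}(1-\cos\eta)=U-q(1-\gamma)(1-\tau). \tag{19}$$
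Write the trough $t_2$ as $T-u$, with $0<u\le2\pi$. At this time,
$$1-\ell_s\le\frac uT\,e^{-st_2/2}\le\frac1p .$$
Since $t_2\ge2T/3$, we have $1+sT/3\le e^{st_2/2}$. So (11) gives
$$\partial_s\ell_s\le\frac{u(T-u)}{2T}\le\pi\Big(1-\frac1p\Big).$$
Multiply (10) by $\rho$, and use $\rho(1-e^{-x})=2\theta\gamma$. We get
$$U<q(1-\gamma)\big[1-\tau+2\tau(1-\ell_a)\big]+\gamma U_0,\qquad U_0:=2\pi\mu\theta\Big(1-\frac1p\Big)=6(p-1)\Omega .$$

By (13), $U_0\le q(1-\tau)$. So $\gamma\ge1$ would give $U<U_0$, contrary to (18). Hence $\gamma<1$. Since $p>11.75$, it follows that
$$U<q(1-\gamma)(1-0.82\tau)+U_0. \tag{20}$$

The first quantity in (19) is nonnegative, so $U\ge q(1-\gamma)(1+\tau)$. With (20), this gives $1-\gamma<1.1\pi\mu<0.047x$. Using (13) again,
$$q(1-\gamma)(1-0.82\tau)=(U-K)\,\frac{1-0.82\tau}{1+\gamma}\le(U-K)\,\frac{1-0.3x}2 .$$
Substitute this into (20). ∎

**Lemma 10.** *If $b\ge0$, then $K\ge0$. If also $V>0$, then*
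$$K^2\ge4UV\,\frac{k\tilde k}{p^2}\Big(1-\frac x3\Big).$$

*Proof.* By (12) and (13),
$$\frac{U\sinh x}{2\theta}<\frac{\pi\mu(1+e^x)}2<0.102x .$$
Hence
$$c-\theta\tau=\frac{2\theta}{\sinh x}-U\ \ge\ \frac{2\theta}{\sinh x}(1-0.102x)\ >\ 6U .$$
We have $\beta-b=\sigma c-a>-\sigma U$. So (16) and (18) give
$$w-b\coth x>-U\Big(\sigma\coth x+\frac1{2\pi}\Big)>-0.2\,U>-\sqrt{U(c-\theta\tau)} .$$
This rules out the negative square root in (15). Therefore $w\ge\sqrt{U(c-\theta\tau)}$, and $K\ge0$.

If $V>0$, then Lemma 8(a) gives
$$K^2\ge4UV\,\frac{\theta(S)}{\theta(T)}\,\frac{\sinh\sigma S}{\sinh x}\,(1-0.102x).$$
Finally, $\sinh\sigma S\ge xk/p$ and $x/\sinh x\ge1-0.223x$. ∎

### E. Proof of Theorem 1

Define $L$ by $L\Omega=(1+0.3x)V-(1-0.3x)K$. For $x\le4/3$, we have $(1+0.3x)(1-x^2/30)\ge1+0.237x$. So (17) and Lemma 9 give
$$\Sigma:=(1+0.237x)\,\Delta\,(p+\tilde k)-L-12(p-1)<0. \tag{21}$$
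We shall show that $\Sigma>0$.

**Step 1: Bounding $L$.** We claim that
$$L\le(4+8.7x)\tilde k\ \ \text{always},\qquad L\le(2+8x)\tilde k\ \ \text{if}\ l\ge5. \tag{22}$$

If $b\ge0$ and $V\le0$, then $L\le0$.

Suppose that $b<0$. We have $|w|\le\rho(1+e^{-x})/2=\gamma q<q$. So Lemma 8(b) gives
$$|K|\le\frac{|b|}\tau\le\frac{1+\cosh x}{2.7}\,\mu\theta(S)\le1.13\,\mu\theta(S),\qquad V\le0.38\,\mu\theta(S).$$
Since $\mu\theta(S)=3\tilde k\Omega/\pi$, we get $L\le2\tilde k$.

Suppose that $b\ge0$ and $V>0$. Combine Lemma 10 with $V\le12\tilde k\Omega$ and (18):
$$\frac{K^2}{V^2}\ge\Big(1-\frac x3\Big)\frac{k\,(D-2-0.69x)}{3(k+\Delta)}\ \ge\ \Big(1-\frac x3\Big)\frac{k\,(8-1.38x)}{3(k+10)} .$$
The second inequality holds because the middle expression increases with $\Delta$.

Since $k\ge2-0.12x$, we get $K\ge\frac23(1-x/3)V$. Hence $L\le(4+8.7x)\tilde k$.

If $l\ge5$, then $k\ge4.84$, and we get $K\ge0.93(1-0.27x)V$. Hence
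$$L\le(0.84+9.97x-0.9x^2)\tilde k\le(2+8x)\tilde k .$$
This proves (22).

**Step 2: Three cases.** Recall that $0<x<4/3$.

*Case $\Delta\ge12$.* The factor $(1+0.237x)\Delta$ is at least $12$, and at least $4+8.7x$. So $\Sigma\ge12$.

*Case $\Delta<12$ and $l\ge5$.* Here $p\le4k\le4\tilde k$, and $(1+0.237x)\Delta\ge10+2x$. So
$$\Sigma\ge(2x-2)p+(8-6x)\tilde k+12 .$$
If $x\ge1$, then both coefficients are nonnegative. If $x\le1$, then the right side is at least $2x\tilde k+12$.

*Case $l\le4$.* By (22),
$$\Sigma\ge\Big[\Delta(p+\tilde k)-4\tilde k-12(p-1)\Big]+x\Big[0.237\,\Delta(p+\tilde k)-8.7\tilde k\Big].$$
By (14), the first bracket is at least
$$(2\Delta-16)k+(\Delta-6)^2-24\ \ge\ 4(k-2)-x(0.48k+1.92).$$
Since $\Delta\ge9.68$ and $\tilde k\le1.15k$, the second bracket is at least $22.16-5.09k$. Therefore
$$\Sigma\ge(k-2)(4-5.57x)+9x,\qquad\text{where}\quad -0.12x\le k-2\le2.16 .$$
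If $4-5.57x\ge0$, then this is at least $8.5x>0$. Otherwise it is at least $8.64-3.04x>0$.

In every case $\Sigma>0$, which contradicts (21). So a third order BRL-URF plant cannot have twelve stable cycles. ∎
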